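# Distributed Learning and Cognitive Medium Access among Untrusted Users: The Exact Logarithmic Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a cognitive network, $U$ anonymous secondary users must learn which of $C$ channels are most often free and spread out over the best $U$ of them. The policies that match the centralized regret require users to believe what others signal through collisions. We study policies under which a user avoids the bad channels even if a fraction $\theta$ of the users behave arbitrarily. For every $\theta$ and every instance, we determine the optimal constant in their logarithmic regret under self play. The lower bound holds even with free communication, and a policy using only sensing and acknowledgements attains it. The worst-case ratio to the centralized constant is a harmonic number. In particular, trusting nobody costs a factor of at most $1+\frac12+\dots+\frac1U$, and this factor is sharp. When $U$ is unknown, there is a threshold at $\theta=1/2$. Below it the optimal constant is unchanged. From it onward, for $U\ge3$, logarithmically many collisions are unavoidable and the constant is strictly larger, although still finite.

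## I. Introduction

Secondary users in a cognitive network transmit on channels that the primary users leave idle. Each can sense one channel per slot, none knows the channel statistics, and two transmissions on the same channel destroy each other. The throughput lost relative to an informed central scheduler is called the regret.

Anandkumar, Michael, Tang and Swami [1] gave a distributed policy with logarithmic regret for this problem. They left two questions open. Can the lower bound they quote for distributed policies be attained? Is logarithmic regret possible when the number of users is unknown? Later work answered both by using collisions to carry messages [6], [7]. The users count themselves, and one of them can learn on behalf of all. The regret then falls to its centralized value, below the quoted bound.

This solution gives up a property of the original policy. A footnote to Lemma 1 of [1] observes that each user spends little time on bad channels *whatever policy the other users follow*. A user who obeys a leader has no such protection, and devices in a shared band have little reason to trust each other. We therefore take up the two questions of [1] for policies that keep this protection.

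### A. Our Contributions

Call a policy *$\theta$-resilient* if each user who follows it spends $n^{o(1)}$ of the first $n$ slots, in expectation, outside the $U$ best channels, even when up to $\theta U$ users deviate.

1. **The exact constant.** When $U$ is known, the optimal self-play regret of a $\theta$-resilient policy is $(c_\theta+o(1))\log n$, where $c_\theta$ is the value of the linear program (3). The upper bound needs no identities, shared randomness or knowledge of the horizon (Theorem 2). The lower bound holds even with free communication (Theorem 4).

2. **A harmonic law.** Let $c_0$ be the centralized constant. With $f$ deviators allowed, the supremum of $c_\theta/c_0$ over instances is exactly $\mathcal H(U/(U-f))$, where $\mathcal H$ interpolates the harmonic numbers (Theorem 6). Tolerating half of the users costs a factor of at most $3/2$. Tolerating all the others costs at most $1+\log U$, whereas the leading constants in [5], [9] are at least $Uc_0$.

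3. **A threshold for counting users.** When $U$ is unknown and $\theta<1/2$, the optimal constant is still $c_\theta$. When $\theta\ge1/2$ and $U\ge3$, it is finite but strictly larger, because $\Omega(\log n)$ collisions become necessary (Theorems 3 and 5).

The harmonic number has a simple origin. A user on the $k$th best channel is misplaced only if $U-k+1$ of the apparently bad channels have all been underrated. It therefore needs only a fraction $1/(U-k+1)$ of the usual exploration.

*Remark:* The results are asymptotic, and our lower-order terms are very large. Resilience protects a user from being misled; it does not prevent jamming. Against deviators our policies spend $O(\log^{1+\epsilon}n)$ slots on bad channels, compared with $O(\log n)$ in [1]. For unknown $U$ and $\theta\ge 1/2$ we bound the optimal constant from both sides but do not determine it.

### B. Related Work

The single-user and centralized problems were solved in [2], [3]. Our lower bound uses the change of measure of [2], and its linear-programming form follows the tradition of [14]. Larger lower bounds for distributed policies appear in [4], [1] and [5]. Boursier and Perchet [6] showed that signalling through collisions circumvents them, and Wang et al. [7] attained the centralized constant when collisions are always observed. See [8] for a survey. A lower bound on the number of collisions was requested in [5]. Theorem 5 gives a setting in which a logarithmic one holds.

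The closest work is [9], which constructs approximate Nash equilibria against a selfish user. In our feedback model, with $U$ unknown, its regret bound is $Uc_0\log n+O(UC^3\mu_C^{-1}\log n)$, where $\mu_C$ is the smallest availability. Regret in terms of the number of hostile collisions is studied in [10]. Malicious agents in cooperative bandits without collisions are studied in [11], [12]. These works have different objectives from ours, and none gives an exact constant for the collision model.

Our policies borrow several devices:

- The seating step is the musical chairs routine of [13].
- Collisions are used as bits as in [6], and exploration displaces only the $U$th best channel as in [7].
- A deviator can add collisions but cannot erase them. This is exploited in [9], [10] and in the integrity codes of [15].
- Exposing false identities by simultaneous challenges, or by using the fact that a radio occupies one channel at a time, comes from the literature on Sybil attacks [16], [17].

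*Organization & Suggested Reading:* Section II gives the model and Section III recalls known bounds. Sections IV and V present the policies for known and unknown $U$. Section VI contains the lower bounds and the harmonic law, Section VII evaluates an example, and Section VIII concludes. Proofs are in the Appendix. A reader interested only in the constant can pass from Section IV-A to Section VI.

## II. System Model & Formulation

*Notation:* We write $[N]=\{1,\dots,N\}$ and $x^+=\max(x,0)$. Logarithms are natural, and $D(a,b)$ is the Kullback–Leibler divergence between Bernoulli distributions with means $a$ and $b$. For $\kappa\ge1$ let
$$\mathcal H(\kappa)=\sum_{s\ge1}\frac{\min\{1,(\kappa-s+1)^+\}}{s}.$$
This equals $1+\frac12+\dots+\frac1\kappa$ at integers and is linear between them. Constants in $O(\cdot)$ may depend on the instance and the policy. In our upper bounds they do not depend on the deviators.

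### A. Sensing & Channel Models

There are $C\ge2$ channels and $U\le C$ users. Channel $i$ is free in slot $t$ with probability $\mu_i\in(0,1)$, independently over channels and slots. The $\mu_i$ are distinct and unknown. In formulas we index the channels so that $\mu_1>\dots>\mu_C$. The users know them only by common labels unrelated to this order. Channels $1,\dots,U$ are *$U$-best*, the rest are *$U$-worst*, and $\Delta_i=\mu_U-\mu_i$.

In each slot a user selects one channel and sees whether it is free. If it is, the user transmits and learns the outcome. The transmission succeeds if nobody else selected that channel. Otherwise the user suffers a *collision*. All users start in slot 1 and are given the same policy, which may toss fresh private coins in every slot.

Let $T_{i,j}(n)$ be the number of the first $n$ slots in which user $j$ selects channel $i$. Let $\Phi_j(n)$ be the number of collisions that $j$ suffers in them, and put $\Phi=\sum_j\Phi_j$.

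### B. Regret of a Policy

The *loss* of a slot is $\sum_{k\le U}\mu_k$ minus the sum of $\mu_i$ over the channels selected by exactly one user. It lies in $[0,U]$. The regret $R(n)$ is the expected total loss of the first $n$ slots under *self play*, that is, when all users follow the policy. A policy is *uniformly good* if $R(n)=o(n^\alpha)$ for all $\boldsymbol\mu$ and all $\alpha>0$.

### C. Resilience of a Policy

A fixed set of users, the *deviators*, may be controlled by an adversary. The other users are *conforming*. The adversary knows $\boldsymbol\mu$, $U$, the policy, and all states, choices and coins of earlier slots. It does not know the channel states or the conforming users' private coins of the current slot. Each deviator occupies at most one channel per slot.

**Definition 1.** Let $0\le\theta<1$. A policy is *$\theta$-resilient* if, for every $\boldsymbol\mu$ and every adversary controlling at most $\theta U$ users,
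$$\mathbb E[T_{i,j}(n)]=o(n^\alpha)\qquad\text{for all }\alpha>0,\text{ all conforming }j,\text{ and all $U$-worst }i.$$
A policy that is not given $U$ must satisfy this for every $U\le C$.

At least $h(U)=\lceil(1-\theta)U\rceil$ users conform. The function $h(\cdot)$ is nondecreasing, and we abbreviate $h=h(U)$.

Resilience implies that a conforming user $j$ has at least $\mu_Un-\mathbb E[\Phi_j(n)]-o(n^\alpha)$ expected successes. Thus deviators can push it below the throughput of the $U$th best channel only by causing collisions.

## III. Special Cases From Known Results

### A. Centralized Learning & Access

**Theorem 1 ([3]).** Every uniformly good centralized policy satisfies
$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge c_0:=\sum_{i>U}\frac{\Delta_i}{D(\mu_i,\mu_U)},$$
and some centralized policy attains $c_0$ for all $\boldsymbol\mu$.

### B. Users Who Learn Separately

Under the policy $\rho^{\rm RAND}$ of [1], each user always selects one of the $U$ channels with the highest upper confidence bounds, computed from its own samples. By [1, Lemma 1] and its footnote, this policy is $\theta$-resilient for every $\theta$.

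The constant
$$c_{\rm LZ}=\sum_{i>U}\sum_{k=1}^U\frac{\Delta_i}{D(\mu_i,\mu_k)}\tag{1}$$
was derived in [4] for a class of time-division policies. It was stated in [1, Thm. 6] as a lower bound for all uniformly good distributed policies. The larger constant $Uc_0$ was proposed in [5]. We will see that neither is a lower bound even when no user trusts any other. Our proofs do not depend on the results of this section.

## IV. Main Results

### A. Preliminaries: Bounds on Regret

**Proposition 1 (Exploration and Collisions).** Every policy satisfies
$$R(n)\ge\sum_{i>U}\sum_j\Delta_i\,\mathbb E[T_{i,j}(n)]+\frac{\mu_U}{\mu_1}\,\mathbb E[\Phi(n)].\tag{2}$$

*Proof:* See Appendix A. □

Suppose that the user who settles on channel $r\le U$ senses channel $i>U$ about $x_{i,r}\log n$ times. Any group $J$ of $h$ users might be the only conforming ones. For each member $k$, the group's own samples must then rule out that some $U-k+1$ bad channels are all better than channel $k$. This leads to the linear program
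$$\begin{aligned}c_\theta:=\min_{x\ge0}\ &\sum_{i>U}\sum_{r=1}^U\Delta_i\,x_{i,r}\\ \text{subject to }\ &\sum_{i\in I}\sum_{r\in J}x_{i,r}\,D(\mu_i,\mu_k)\ge1.\end{aligned}\tag{3}$$
There is one constraint for each $J\subseteq[U]$ with $|J|=h$, each $k\in J$, and each $I\subseteq[C]\setminus[U]$ with $|I|=U-k+1$.

For $\theta=0$ the constraints with $k=U$ imply the others, so the value is the constant $c_0$ of Theorem 1. For every $\theta$, the point $x_{i,r}=1/((U-r+1)D(\mu_i,\mu_r))$ is feasible. Hence
$$c_\theta\le\bar c:=\sum_{i>U}\sum_{k=1}^U\frac{\Delta_i}{(U-k+1)\,D(\mu_i,\mu_k)}\le\mathcal H(U)\,c_0.\tag{4}$$
Comparison with (1) gives $c_\theta<c_{\rm LZ}$ whenever $2\le U<C$.

### B. $\rho^{\rm VETO}$: Distributed Learning and Access

The users first agree on a rough estimate of $\boldsymbol\mu$, which may have been forged. They then share the work of testing it. Any user can veto the estimate, and deviators cannot suppress a veto. The error exponents of the conforming users therefore add up, although their test data are never exchanged.

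Fix an integer $p\ge3$. Time is divided into epochs $m=1,2,\dots$, with parameters
$$\delta=m^{-1/4},\quad\lambda_m=m^p,\quad\ell=m^{p+2},\quad\mathcal W_m=\{\lceil\sqrt m\rceil,\dots,m\},\quad n_m=\Big\lceil\exp\sum_{s\in\mathcal W_m}\lambda_s\Big\rceil.$$
The length of every step depends only on $m$, $p$ and $C$. A user may *fail* during an epoch. It then waits on the channel with the smallest label until Step 5. Every user begins the next epoch unfailed.

Each user acquires a permanent channel, its *seat*, which serves as its address in the following routine.

**The OR routine.** Each user has an input bit. There is one *round* of $m$ slots for each ordered pair $(s,s')$ of distinct channels. Throughout round $(s,s')$, a user with seat $s$ and input 1 selects $s'$, and every other user selects its own seat. A user outputs 1 if its input is 1 or if it suffers a collision during the routine. Otherwise it outputs 0. A user who finds its channel busy throughout a round fails.

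**Algorithm 1: epoch $m$ of $\rho^{\rm VETO}$.**

1. **Seating** ($m$ slots). A seated user selects its seat. An unseated user selects a uniformly random channel in each slot, and takes as its seat the first channel on which it succeeds. A user still unseated at the end fails.

2. **Estimation** ($Cm$ slots). Sense each channel $m$ times and count its free slots.

3. **Agreement.**
   - Run one OR per channel, with input 1 for one's own seat only. The channels with output 1 form the *roster*, of size $N$. A user's *rank* is the place of its seat in the roster, in label order.
   - Run one OR per binary digit of the $C$ counts. The user of rank 1 inputs its digits, and the others input 0. Divide the resulting numbers by $m$ to obtain one estimate per channel.
   - For every bit $y$ of the roster and of the received counts, run two ORs, with inputs $y$ and $1-y$. Fail if both outputs are 1.
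   - Sort the estimates as $\nu_1\ge\dots\ge\nu_C$, and call the channel with estimate $\nu_i$ *position $i$*. Fail unless $\nu_1\le1$, $\nu_C>2\delta$ and $\nu_i-\nu_{i+1}>4\delta$ for all $i<C$. The *home* of the user of rank $r$ is position $r$.
   - Fail if $N\ne U$.

4. **Testing** ($C^2\ell$ slots). For $k\le N<i$ put $\hat D_{i,k}=D(\nu_i+\delta,\nu_k-2\delta)$. Let $x$ solve (3), with $U$, $h$, $\Delta_i$, $D(\mu_i,\mu_k)$ replaced by $N$, $h(N)$, $\nu_N-\nu_i$, $\hat D_{i,k}$. Ties are broken by a fixed rule. For $r\le N$ put
$$t_{i,r}=\ell\quad(i\le N),\qquad t_{i,r}=\lceil\lambda_mx_{i,r}\rceil+m\quad(i>N),$$
and fail if some $t_{i,r}>\ell$.

   There is one block of $\ell$ slots for each $(i,r)\in[C]^2$. If $r\le N$, the user of rank $r$ selects position $i$ in the first $t_{i,r}$ slots of this block. In those slots the user of rank $\min(i,N)$, if this differs from $r$, selects position $r$. At all other times users stay at home.

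   At the end of the step, the user of rank $r$ fails if, for some $i$, its $t_{i,r}$ samples from block $(i,r)$ have a mean outside $[\nu_i-\delta,\nu_i+\delta]$.

5. **Veto** ($C\ell$ slots). A user is *confident* if it failed in no epoch of $\mathcal W_m$ and had the same home in all of them. Confident users stay at home. The others spend $\ell$ slots on each channel, in label order. A user who suffers a collision in this step is not confident at its end.

6. **Access** ($3C\ell+n_m$ slots). Confident users stay at home. The others run the fallback.

**The fallback** has three stages of $C\ell$ slots each.

- (a) Sense each channel $\ell$ times. Order the channels as $\tau_1,\dots,\tau_C$ by decreasing sample mean.
- (b) There is a block of $\ell$ slots for each $k\in[C]$. In each slot of block $k$, a user without a level selects $\tau_k$ with probability $1/2$, and otherwise some other channel. On its first success on $\tau_k$ it takes *level* $k$, and it stays on $\tau_k$ for the rest of the stage.
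- (c) Again there is a block for each $k$. A user of level $k\ge2$ selects a uniformly random member of $\{\tau_1,\dots,\tau_{k-1}\}$ in each slot of block $k$. At all other times a user of level $k$ stays on $\tau_k$, and a user without a level stays on $\tau_1$.

In the last $n_m$ slots, a user of level $k$ selects $\tau_k$, unless one of its random visits in (c) succeeded. In that case, or if it has no level, it selects $\tau_1$.

### C. Regret Bounds under $\rho^{\rm VETO}$

The first three lemmas hold against every adversary controlling at most $\theta U$ users. Below, $\gamma$ denotes a positive constant depending only on $\boldsymbol\mu$.

**Lemma 1 (Agreement).** If no conforming user has failed by the end of Step 3, then all conforming users have the same roster and estimates, and their ranks are distinct.

*Proof:* See Appendix B. □

**Lemma 2 (A Wrong Home Is Rejected).** Fix a conforming user $j$. Let $\mathcal E_m$ be the event that no conforming user fails in epoch $m$ and the home of $j$ is $U$-worst. Conditionally on all earlier epochs, $\mathbb P[\mathcal E_m]\le e^{-\lambda_m}$.

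*Proof:* See Appendix C. □

**Lemma 3 (Veto and Fallback).** Outside an event of probability $O(e^{-\gamma\ell})$, the following hold in epoch $m$.

1. If some conforming user is not confident at the start of Step 5, then no conforming user is confident at its end.
2. Every conforming user who runs the fallback ends on a $U$-best channel.
3. Under self play, if all users run the fallback, they end on distinct channels.

*Proof:* See Appendix D. □

**Lemma 4 (Typical Epochs).** Under self play, epoch $m$ is *typical* with probability $1-O(e^{-\gamma\sqrt m})$, in the following sense. Nobody fails, the roster consists of the $U$ seats, and position $i$ is channel $i$ for all $i$. Before Step 5 the epoch has $O(m^2)$ collisions and loss at most $(c_\theta+o(1))\lambda_m$, where the $o(1)$ is deterministic.

*Proof:* See Appendix E. □

**Theorem 2 (Regret Under $\rho^{\rm VETO}$).** Let $0\le\theta<1$ and $\epsilon>0$, and take $p\ge3$ with $3/(p+1)\le\epsilon$. Against at most $\theta U$ deviators, each conforming user spends $O(\log^{1+\epsilon}n)$ expected slots on $U$-worst channels. In particular, $\rho^{\rm VETO}$ is $\theta$-resilient. Under self play, for every $\boldsymbol\mu$,
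$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le c_\theta,\qquad\mathbb E[\Phi(n)]=O(\log^\epsilon n).$$

*Proof:* See Appendix F. □

## V. Distributed Learning and Access under Unknown Number of Users

Algorithm 1 uses $U$ only in the last check of Step 3. Without that check, a deviator could claim several seats and push conforming users onto bad channels. We give two ways to detect this.

### A. Description of the $\rho^{\rm CENSUS}$ and $\rho^{\rm PROBE}$ Policies

Both policies omit the check $N=U$.

The policy $\rho^{\rm CENSUS}$ inserts a *census* after Step 3. For every ordered pair $(A,B)$ of disjoint nonempty subsets of $[C]$ of equal size, it holds $m$ trials. A trial is one slot followed by one OR. If $A\cup B\not\subseteq[N]$, the users sit on their seats throughout. Otherwise they proceed as follows.

- In the single slot, the users with ranks in $A$ select the seats of the ranks in $B$, matched in increasing order. All others stay on their seats.
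- In the OR, a member of $A$ inputs 1 if it did not suffer a collision in that slot. All other inputs are 0.
- A user whose outputs are 1 in all $m$ trials of the pair fails.

The policy $\rho^{\rm PROBE}$ has no census. In Step 4 it uses
$$x_{i,r}=\frac{1}{(N-r+1)\hat D_{i,r}}.$$
After Step 4 it inserts $C$ blocks of $\ell$ slots. For $r\le N$ let
$$q_r=\Big\lceil\frac{\lambda_m(N-1)}{(N-r+1)(\nu_N-2\delta)}\Big\rceil.$$
Users fail if some $q_r>\ell$. In each of the first $q_r$ slots of block $r$, the user of rank $r$ *probes* a uniformly random position in $[N]\setminus\{r\}$. It fails if a probe is transmitted successfully. At all other times users stay at home.

### B. Regret Bounds under $\rho^{\rm CENSUS}$ and $\rho^{\rm PROBE}$

**Lemma 5 (No Over-estimation with a Conforming Majority).** Suppose that fewer than $U/2$ users deviate. If no conforming user has failed by the end of the census, then $N\le U$.

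*Proof:* See Appendix G. □

This conclusion has no error probability. That is why the census can be much shorter than the testing step.

**Theorem 3 (Regret Under Unknown $U$).** Choose $\epsilon$ and $p$ as in Theorem 2.

1. If $\theta<1/2$, then $\rho^{\rm CENSUS}$ satisfies all the conclusions of Theorem 2 for every $U\le C$.
2. Under $\rho^{\rm PROBE}$, each conforming user spends $O(\log^{1+\epsilon}n)$ expected slots on $U$-worst channels, for every $U\le C$ and any number of deviators. Under self play,
$$\limsup_{n\to\infty}\frac{R(n)}{\log n}\le\bar c+\frac{2\mu_1}{\mu_U}(U-1)\mathcal H(U).\tag{5}$$

*Proof:* See Appendix G. □

## VI. Lower Bound & Effect of Number of Users

### A. Lower Bound for Resilient Learning & Access

In this subsection the users may know $U$, have identities and shared coins, detect each other on busy channels, and exchange arbitrary messages at no cost. Deviators have the same abilities.

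**Lemma 6 (Every Group Must Explore).** Consider a $\theta$-resilient policy. Fix a set $J$ of $h$ users, a user $j\in J$, a channel $k\le U$, a set $I$ of $U-k+1$ $U$-worst channels, and $\eta,\epsilon\in(0,1)$. Under self play,
$$\mathbb P\Big[T_{k,j}(n)\ge\eta n,\ \ \sum_{i\in I}\sum_{l\in J}T_{i,l}(n)D(\mu_i,\mu_k)\le(1-\epsilon)\log n\Big]\to0.\tag{6}$$

*Proof:* See Appendix H. □

**Theorem 4 (Lower Bound).** Every uniformly good $\theta$-resilient policy satisfies, for every $\boldsymbol\mu$,
$$\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge c_\theta.$$

*Proof:* See Appendix H. □

Hence $c_\theta$ is the optimal constant when $U$ is known, and also when $U$ is unknown and $\theta<1/2$. Since the lower bound allows free messages, the gap between $c_\theta$ and $c_0$ is due entirely to the lack of trust.

Lemma 6 also shows where the factor $U$ of [5] belongs. Suppose that, with probability tending to one, every user spends a fixed positive fraction of its time on channel $U$, as under time sharing. Apply (6) with $k=U$, average over $J$, and use (2). This gives the lower bound $(U/h)c_0$, which equals $Uc_0$ when $h=1$.

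### B. Lower Bound under Unknown Number of Users

We return to the model of Section II. For $\theta\ge1/2$ and $U\ge3$ define
$$d_\theta(U)=\sum_{k=3}^U\Big(\log\frac{U-1}{U_k-1}\Big)^{-1},\qquad U_k=\min\Big\{k-1,\Big\lfloor\frac1{1-\theta}\Big\rfloor\Big\}.$$
Since $2\le U_k<U$, every term is positive and finite.

**Theorem 5 (Collisions Are Necessary Without a Conforming Majority).** Let $\theta\ge1/2$. Every uniformly good $\theta$-resilient policy that is not given $U$ satisfies, for all $U\ge3$ and all $\boldsymbol\mu$,
$$\liminf_{n\to\infty}\frac{\mathbb E[\Phi(n)]}{\log n}\ge d_\theta(U),\qquad\liminf_{n\to\infty}\frac{R(n)}{\log n}\ge c_\theta+\frac{\mu_U}{\mu_1}\,d_\theta(U).$$
If $\theta\ge1-1/U$, then $d_\theta(U)\ge(U-1)(\mathcal H(U-1)-1)$.

*Proof:* See Appendix I. □

When nobody is trusted, this collision term and the one in (5) both have order $U\log U$, up to factors of $\mu_1/\mu_U$. The theorem applies even when $U=C$, where there is no bad channel to learn about.

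### C. Behavior with Number of Users

**Theorem 6 (Harmonic Law).** Let $U<C$.

1. We have $c_0\le c_\theta\le\mathcal H(U/h)\,c_0$. If $C\ge2U$, then
$$\sup_{\boldsymbol\mu}\frac{c_\theta}{c_0}=\mathcal H(U/h).$$
2. The inequality $c_\theta>c_0$ holds if and only if $h<U$ and $C\ge U+2$.
3. Let $S_r(t)$ be the sum of the $t$ smallest of the numbers $\Delta_i/D(\mu_i,\mu_{U-r+1})$, $i>U$. If $h=1$, then
$$c_\theta=\sum_{r=1}^{\min(U,\,C-U)}\ \min_{1\le s\le r}\frac{S_r(C-U-r+s)}{s}.\tag{7}$$

*Proof:* See Appendix J. □

Since $U/h\le1/(1-\theta)$, tolerating a fixed fraction of deviators costs a factor that stays bounded as the network grows. By part 2, when $U\ge2$ and $C\ge U+2$, no uniformly good policy attaining the centralized constant can tolerate even one deviator.

## VII. Numerical Results

We evaluate the constants for the example of [1], with $U=4$, $C=9$ and availabilities $0.1,0.2,\dots,0.9$. We take $\theta=0.9$, so that no user trusts another. The entries come from the formulas above, not from simulation.

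| Quantity | Coefficient of $\log n$ |
|---|---|
| Centralized optimum $c_0$ | 11.1 |
| Resilient optimum with $U$ known, from (7) | 14.5 |
| Resilient optimum with $U$ unknown, from Theorems 3 and 5 | between 16.7 and 33.3 |
| $c_{\rm LZ}$ of [4], [1] | 19.3 |
| $Uc_0$ of [5] | 44.4 |

The four terms of (7) are $11.10$, $2.23$, $0.80$ and $0.33$. With $U$ known, complete distrust raises the constant by about 30 percent, and the user on the fourth channel accounts for most of the regret.

## VIII. Conclusion

We determined the optimal logarithmic regret of distributed channel access when users must not be misled by one another. Its worst-case ratio to the centralized regret is a harmonic number. For three or more users, ignorance of their number leaves the constant unchanged exactly when $\theta<1/2$.

Two problems remain open. One is the exact constant for unknown $U$ and $\theta\ge1/2$. The other is to attain $c_\theta$ with lower-order terms small enough for practical horizons.

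## Appendix

### A. Proof of Proposition 1

Let $T_i=\sum_jT_{i,j}(n)$. Let $V_i$ count the slots in which exactly one user selects channel $i$, and put $M_i=T_i-V_i$. Since $V_k\le n$ and $\sum_i(V_i+M_i)=nU$, the total loss satisfies
$$\begin{aligned}\sum_{k\le U}\mu_k(n-V_k)-\sum_{i>U}\mu_iV_i&\ge\mu_U\sum_iM_i+\sum_{i>U}\Delta_iV_i\\&=\sum_{i>U}\Delta_iT_i+\sum_i\min(\mu_i,\mu_U)M_i.\end{aligned}$$
The choices in a slot are independent of its states, so $\mathbb E[\Phi(n)]=\sum_i\mu_i\mathbb E[M_i]$. Finally, $\min(\mu_i,\mu_U)\ge\mu_i\mu_U/\mu_1$. □

### B. Proof of Lemma 1

A seat is acquired by a success in a slot in which all seated conforming users are on their seats. Conforming users therefore have distinct seats.

Consider an OR by whose end no conforming user has failed. Suppose that a conforming user with seat $s$ has input 1, and another, with seat $s'$, has input 0. Both select $s'$ in round $(s,s')$. Since they did not fail, that round has a free slot, and they collide. Thus
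$$\text{if some conforming input is 1, then all conforming outputs are 1.}\tag{8}$$
Under self play, all inputs 0 produce no collision, so the routine computes the OR exactly.

If two conforming users disagreed on a bit $y$, then by (8) both of its check ORs would output 1, and the users would fail. So they hold the same roster and counts. This roster contains their distinct seats, so their ranks are distinct. □

### C. Proof of Lemma 2

Condition on the history before Step 4. We may assume that no conforming user has failed and that all $t_{i,r}\le\ell$. By Lemma 1 the conforming users share $N$, $\nu$, $x$ and the positions. Let $G$ be the set of their ranks, $k$ the rank of $j$, and $\tilde\mu_i$ the true availability of position $i$. Assume that position $k$ is $U$-worst. For later use, we rely only on $N\le U$, and not on $N=U$.

If no conforming user fails, all of them follow the schedule of Step 4. Each test then concerns the states of a specified channel in specified slots. Different tests use disjoint slots, so these events are conditionally independent, and the adversary cannot affect them.

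*Case 1: $|\tilde\mu_i-\nu_i|>2\delta$ for some $i\le N$.* By Hoeffding's inequality, $j$ passes its test in block $(i,k)$ with probability at most $e^{-2\ell\delta^2}\le e^{-\lambda_m}$.

*Case 2: $|\tilde\mu_i-\nu_i|\le2\delta$ for all $i\le N$.* The gaps of $\nu$ exceed $4\delta$, so $\tilde\mu_1>\dots>\tilde\mu_N$. At least $U$ channels are better than position $k$, and only $k-1$ of them are among the first $N$ positions. Hence
$$\text{at least }(U-k+1)^+\text{ positions }i>N\text{ have }\tilde\mu_i>\tilde\mu_k\ge\nu_k-2\delta.\tag{9}$$
For such an $i$ we have $\nu_i+\delta<\nu_k-2\delta<\tilde\mu_i$. By Chernoff's bound, the test in block $(i,r)$ is passed with probability at most
$$\exp\big(-t_{i,r}D(\nu_i+\delta,\tilde\mu_i)\big)\le\exp\big(-\lambda_mx_{i,r}\hat D_{i,k}\big).\tag{10}$$

Since $N\le U$, we can choose a set $I$ of $N-k+1$ positions as in (9). Since $|G|\ge h(U)\ge h(N)$, we can choose $J\subseteq G$ of size $h(N)$ with $k\in J$. Multiply (10) over $I\times J$. The constraint indexed by $(J,k,I)$ in the program solved in Step 4 bounds the product by $e^{-\lambda_m}$. □

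### D. Proof of Lemma 3

*Part 1.* Except with probability $C(1-\mu_C)^\ell$, each channel is free at least once during its $\ell$ slots of Step 5. A conforming user who is not confident then collides with every confident conforming user.

*Part 2.* By Hoeffding's inequality, stage (a) gives the true order except with probability $O(e^{-\gamma\ell})$. Assume that it does. Only a user of level $k>U$ can then end on a $U$-worst channel.

In each slot of its block in stage (c), the other $U-1\le k-2$ users leave one of the channels $1,\dots,k-1$ vacant. Their choices do not depend on this user's current coin. Each visit therefore succeeds with conditional probability at least $\mu_C/C$. Except with probability $(1-\mu_C/C)^\ell$, the user ends on channel 1.

*Part 3.* Again assume the true order. Suppose inductively that, when block $k\le U$ of stage (b) begins, levels $1,\dots,k-1$ each have exactly one holder. Until level $k$ is taken, it is taken in each slot with probability at least $2^{-U}\mu_C$. Afterwards its holder stays on channel $k$, so nobody else succeeds there.

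Thus, except with probability $U(1-2^{-U}\mu_C)^\ell$, the users take the levels $1,\dots,U$. Every visit in stage (c) then goes to an occupied channel, and each user keeps its own channel. □

### E. Proof of Lemma 4

We exclude three events.

- *Someone is unseated after Step 1.* In each slot the other users leave at least one channel vacant, so an unseated user succeeds with probability at least $\mu_C/C$. The event has probability at most $U(1-\mu_C/C)^m$.
- *Some channel is busy throughout some round.* There are $O(m)$ rounds, so this has probability $O(m(1-\mu_C)^m)$.
- *Some sample mean in Step 2 or Step 4 differs from the true availability by more than $\delta/2$.* Each mean uses at least $m$ samples, so this has probability $O(e^{-\sqrt m/2})$.

Outside these events every OR is exact. Hence the roster is correct, and each estimate is within $\delta/2$ of the true availability. For large $m$ the checks on $\nu$ pass, and the positions are in the true order.

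Each coefficient of the program in Step 4 is then within a factor $1+\epsilon_m$ of the corresponding coefficient of (3), for a deterministic sequence $\epsilon_m\to0$. An optimal point of (3), multiplied by $1+\epsilon_m$, is feasible in Step 4. Therefore
$$\sum_{i>U}\sum_r\Delta_ix_{i,r}\le(1+\epsilon_m)^3c_\theta.$$
In particular $x$ is bounded, so $t_{i,r}\le\ell$ for large $m$. Every test is passed, by the triangle inequality.

Steps 1–3 last $O(m^2)$ slots, and $m^2=o(\lambda_m)$. Step 4 has no collisions. While a channel $i>U$ is being tested, the users occupy channels $1,\dots,U-1$ and $i$, so the loss per slot is $\Delta_i$. In all other slots of Step 4 the loss is zero. The loss of Step 4 is thus $\sum_{i>U}\sum_r\Delta_it_{i,r}\le(c_\theta+o(1))\lambda_m$. The finitely many small $m$ are absorbed in the $O(\cdot)$ of the probability bound. □

### F. Proof of Theorem 2

Let $m(n)$ be the epoch containing slot $n$. We have $n\ge n_{m(n)-1}$ and $\log n_m\sim m^{p+1}/(p+1)$. Hence
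$$\sum_{m\le m(n)}\lambda_m\le(1+o(1))\log n,\qquad m(n)=O\big(\log^{1/(p+1)}n\big).\tag{11}$$
Also $e^{-\gamma\ell}=O(1/n_m)$. Call the last $n_m$ slots of epoch $m$ its *tail*. The rest of the epoch has $O(m^{p+2})$ slots.

*Resilience.* Assume the conclusions of Lemma 3, and suppose that a conforming user $j$ spends the tail on a $U$-worst channel. By part 2 of that lemma, $j$ is confident at the end of Step 5. By part 1, all conforming users were confident at its start. So none of them failed in any epoch of $\mathcal W_m$, and $j$ had the same $U$-worst home throughout. This means that $\mathcal E_s$ occurred for every $s\in\mathcal W_m$.

Successive conditioning with Lemma 2 gives
$$\mathbb P\Big[\bigcap_{s\in\mathcal W_m}\mathcal E_s\Big]\le\prod_{s\in\mathcal W_m}e^{-\lambda_s}\le\frac2{n_m}.$$
Therefore
$$\mathbb P[\,j\text{ spends the tail of epoch }m\text{ on a $U$-worst channel}\,]=O(1/n_m).\tag{12}$$
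Epoch $m$ thus contributes $O(m^{p+2})$ expected slots on $U$-worst channels. By (11), the total is $O(m(n)^{p+3})=O(\log^{1+\epsilon}n)$.

*Tails under self play.* If all users are confident at the start of Step 5, their homes are distinct by Lemma 1, and they remain confident. Otherwise, under the conclusions of Lemma 3, all of them run the fallback and end on distinct channels. Together with (12), this shows that the tail has no loss and no collisions, except with probability $O(1/n_m)$. It contributes $O(1)$ to both expectations.

*Other slots under self play.* By Lemma 4, the probability that some epoch of $\mathcal W_m$ is not typical is $O(me^{-\gamma m^{1/4}})$. This event contributes $O(m^{p+3}e^{-\gamma m^{1/4}})=O(1)$ to both expectations.

If all epochs of $\mathcal W_m$ are typical, each user has the same home in all of them, because seats are permanent. Everyone is then confident, and Steps 5 and 6 have no loss and no collisions.

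So epoch $m$ has expected loss at most $(c_\theta+o(1))\lambda_m$ and $O(m^2)$ expected collisions. Losses are nonnegative, so we may sum over all $m\le m(n)$. Both claims follow from (11). □

### G. Proofs of Lemma 5 and Theorem 3

The proofs of Lemmas 1 and 3 do not use the check $N=U$, so these lemmas apply to both policies.

*Lemma 5.* Let $b<U/2$ be the number of deviators, and let $G\subseteq[N]$ be the set of conforming ranks. Then $|G|=U-b\ge b+1$. If $N>U$, then also $|[N]\setminus G|\ge b+1$. Choose $A\subseteq G$ and $B\subseteq[N]\setminus G$, both of size $b+1$.

In each trial of $(A,B)$, the members of $A$ select $b+1$ distinct channels, and no other conforming user selects any of them. The $b$ deviators cannot occupy them all. So some member of $A$ inputs 1, and by (8) every conforming output is 1. This happens in all $m$ trials, and the conforming users fail. □

*Theorem 3, part 1.* By Lemma 5, $N\le U$ whenever all conforming users reach Step 4 unfailed. This is all that Appendix C uses, so Lemma 2 holds.

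For Lemma 4, exclude also the event that some pair $(A,B)$ has no trial whose single slot finds all channels free. Its probability is at most $3^C(1-\prod_i\mu_i)^m$. In a slot with all channels free, every member of $A$ collides, and the following OR outputs 0. So the census is passed. It adds $O(m)$ rounds and $O(m^2)$ slots, which Appendix E allows for. Appendix F now applies unchanged.

*Theorem 3, part 2.* We first prove Lemma 2 for any number of deviators and any value of $N$. Case 1 of Appendix C is unchanged. In Case 2, use (9) and (10) with $r=k$ only. User $j$ passes its own tests with probability at most
$$\exp\Big(-\lambda_m\frac{(U-k+1)^+}{N-k+1}\Big).$$

If $U<N$, then in each probing slot at least $N-U$ of the $N-1$ possible targets are vacant. Each is free with probability at least $\nu_N-2\delta$. So each probe succeeds with conditional probability at least $(N-U)(\nu_N-2\delta)/(N-1)$. Given the history through Step 4, $j$ therefore survives its $q_k$ probes with probability at most
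$$\exp\Big(-\lambda_m\frac{(N-U)^+}{N-k+1}\Big),$$
a bound that is trivial when $U\ge N$. Since $(U-k+1)^++(N-U)^+\ge N-k+1$, the product of the two bounds is at most $e^{-\lambda_m}$.

In a typical epoch of self play, $q_r\le\ell$ for large $m$ and every probed position is occupied, so nobody fails. Step 4 has loss at most $(\bar c+o(1))\lambda_m$. Each probe causes loss at most $2\mu_1$, and
$$\sum_rq_r=\Big(\frac{(U-1)\mathcal H(U)}{\mu_U}+o(1)\Big)\lambda_m.$$
So Lemma 4 holds without its collision bound and with $c_\theta$ replaced by the right side of (5). The resilience and regret arguments of Appendix F complete the proof. □

### H. Proofs of Lemma 6 and Theorem 4

*Lemma 6.* Define $\boldsymbol\mu'$ by raising each $\mu_i$, $i\in I$, to a value $\mu_i'\in(\mu_k,1)$ with
$$D(\mu_i,\mu_i')\le(1+\epsilon)D(\mu_i,\mu_k),$$
keeping all entries distinct. We retain the original channel indices. Under $\boldsymbol\mu'$, exactly $(k-1)+|I|=U$ channels are better than channel $k$, so channel $k$ is $U$-worst.

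Let the true vector be $\boldsymbol\mu'$, and let the $U-h=\lfloor\theta U\rfloor$ users outside $J$ deviate as follows. They run the policy, including its messages, on an edited record of the states. After each slot, the adversary considers each channel $i\in I$ that no member of $J$ selected. If that channel was free, it is recorded as busy with probability $1-\mu_i/\mu_i'$, independently of everything else. The deviators' acknowledgements are computed from the edited record.

Let $\mathbb Q$ be the law of the $n$-slot transcript, which consists of the policy's coins, the messages, the choices, and the recorded states of the selected channels. Let $\mathbb P$ be its law under self play at $\boldsymbol\mu$.

Under both laws, every user applies the policy to the recorded states. The only difference arises when a channel $i\in I$ is selected by a member of $J$. Its state then has mean $\mu_i'$ under $\mathbb Q$ and $\mu_i$ under $\mathbb P$. Let $K_i\le\sum_{l\in J}T_{i,l}(n)$ count these slots. Then
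$$L:=\log\frac{d\mathbb P}{d\mathbb Q}=\sum_{i\in I}Z_i(K_i),$$
where under $\mathbb P$ each $Z_i(\cdot)$ is a random walk with bounded i.i.d. increments of mean $D(\mu_i,\mu_i')$.

Let $E$ be the event in (6). On $E$ we have $\sum_iK_iD(\mu_i,\mu_i')\le(1-\epsilon^2)\log n$, and in particular $K_i=O(\log n)$. By Kolmogorov's maximal inequality, the largest deviation of $Z_i$ from its mean during $O(\log n)$ steps is $o(\log n)$ in probability. Hence $\mathbb P[E,\ L>(1-\epsilon^2/2)\log n]\to0$, and
$$\mathbb P[E]\le o(1)+n^{1-\epsilon^2/2}\,\mathbb Q[E].$$
Resilience at $\boldsymbol\mu'$ and Markov's inequality give $\mathbb Q[E]\le\mathbb Q[T_{k,j}(n)\ge\eta n]=o(n^{\alpha-1})$ for every $\alpha>0$. Take $\alpha=\epsilon^2/2$. □

*Theorem 4.* A slot has zero loss if the users occupy the $U$-best channels, one on each. Otherwise its loss is at least a positive constant. Since $R(n)=o(n)$, with probability tending to one at least $n/2$ slots have zero loss. One of the $U!$ assignments then occurs in at least $\eta n$ slots, where $\eta=1/(2\,U!)$. So, with probability tending to one, there is a random ordering $j_1,\dots,j_U$ of the users with
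$$T_{k,j_k}(n)\ge\eta n\qquad\text{for all }k\le U.\tag{13}$$

Apply Lemma 6 to each of the finitely many choices of $(J,j,k,I)$. With probability tending to one, (13) holds and none of the events in (6) occurs. In that case
$$x_{i,r}=\frac{T_{i,j_r}(n)}{(1-\epsilon)\log n}$$
is feasible for (3), so $\sum_{i>U}\sum_j\Delta_iT_{i,j}(n)\ge(1-\epsilon)c_\theta\log n$. Taking expectations and letting $\epsilon\to0$ gives
$$\liminf_{n\to\infty}\frac1{\log n}\sum_{i>U}\sum_j\Delta_i\,\mathbb E[T_{i,j}(n)]\ge c_\theta.\tag{14}$$
Proposition 1 completes the proof. □

### I. Proof of Theorem 5

Fix a user $j$ and a channel $k\in\{3,\dots,U\}$. Put $\beta=(U_k-1)/(U-1)\in(0,1)$. We compare two runs with the same $\boldsymbol\mu$.

Run 1 is self play with $U$ users. Run 2 has only $U_k$ users: the conforming user $j$ and $U_k-1$ deviators. This number of deviators is allowed, because $U_k\le1/(1-\theta)$. Channel $k$ is $U_k$-worst, because $U_k<k$.

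In Run 2 the adversary simulates $U-1$ virtual users who follow the policy. In each slot it picks a fresh uniformly random set of $U_k-1$ of them, and sends the deviators to their channels. After the slot it gives all virtual users the feedback that they would have received if they and $j$ had been the users present.

Couple the runs by using the same channel states and the same coins for corresponding users. Suppose that they agree before slot $t$.

- If $j$ has no collision in slot $t$ of Run 1, its feedback in Run 2 is the same, because the deviators occupy only channels chosen by virtual users.
- If $j$ has a collision, fix one user that it collides with. The feedback is the same provided that this user is in the random set, which has probability $\beta$.

The random sets are independent of Run 1. Conditionally on Run 1, the runs therefore agree through slot $n$ with probability at least $\beta^{\Phi_j(n)}$. It follows that
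$$\mathbb P_1\Big[T_{k,j}(n)\ge\eta n,\ \Phi_j(n)\le\frac{(1-\epsilon)\log n}{\log(1/\beta)}\Big]\le n^{1-\epsilon}\,\mathbb P_2[T_{k,j}(n)\ge\eta n].$$
The right side tends to zero, by resilience with $U_k$ users and Markov's inequality.

Combine this, for all $j$ and $k$, with (13). The users $j_3,\dots,j_U$ are distinct, so $\Phi(n)\ge(1-\epsilon)d_\theta(U)\log n$ with probability tending to one. This proves the collision bound. The regret bound follows from (14) and (2).

If $\theta\ge1-1/U$, then $U_k=k-1$. Using $\log y\le y-1$, we obtain
$$d_\theta(U)\ge\sum_{k=3}^U\frac{k-2}{U-k+1}=(U-1)(\mathcal H(U-1)-1).\qquad\square$$

### J. Proof of Theorem 6

Let $\kappa=U/h$ and $a_k=1/(U-k+1)$. We first show that
$$\min\Big\{\sum_ry_r:\ y\ge0,\ \ \sum_{r\in J}y_r\ge a_k\text{ whenever }k\in J\subseteq[U],\ |J|=h\Big\}=\mathcal H(\kappa).\tag{15}$$
Put $w_k=\min\{1,(\kappa-U+k)^+\}$. Then $\sum_kw_k=\kappa$ and $\sum_kw_ka_k=\mathcal H(\kappa)$. Also $w_k=0$ for $k<h$, because $\kappa\le U-h+1$.

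For the upper bound, let $k_0=U-\lceil\kappa\rceil+1$, $z=a_{k_0}$ and $y_r=z/h+(a_r-z)^+$. For $k\in J$ we have $\sum_{r\in J}y_r\ge z+(a_k-z)^+\ge a_k$, so $y$ is feasible. Since $w_r=1$ for $r>k_0$ and $w_r=0$ for $r<k_0$,
$$\sum_ry_r=\kappa z+\sum_rw_r(a_r-z)=\mathcal H(\kappa).$$

For the lower bound, sort a feasible $y$ as $y_{(1)}\le\dots\le y_{(U)}$. Let $v$ be the mean of its $h-1$ smallest entries, with $v=0$ if $h=1$. Fix $k\ge h$. Among the $k$ smallest entries, one has original index at least $k$. Apply the constraint to that index together with the $h-1$ smallest other entries. Since $a$ is increasing, this gives $(h-1)v+y_{(k)}\ge a_k$.

Also $y_{(k)}\ge v$. Combining the two inequalities with weights $w_k$ and $1-w_k$ gives $y_{(k)}\ge v+w_k(a_k-hv)$. Summing over $k\ge h$ and adding the $h-1$ smallest entries,
$$\sum_ry_r\ge Uv+\mathcal H(\kappa)-\kappa hv=\mathcal H(\kappa).$$
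This proves (15).

*Part 1.* The constraints of (3) with $k=U$ give $\sum_rx_{i,r}\ge1/D(\mu_i,\mu_U)$ for each $i>U$. Hence $c_\theta\ge c_0$.

Let $y$ be optimal in (15). The point $x_{i,r}=y_r/D(\mu_i,\mu_U)$ is feasible for (3), because $D(\mu_i,\mu_k)\ge D(\mu_i,\mu_U)$ and $|I|a_k=1$. Its cost is $\mathcal H(\kappa)c_0$.

Now let $C\ge2U$. Let the $U$ best availabilities tend to $2/3$ and the others to $1/3$. The coefficients of (3) tend to $\Delta=1/3$ and $D=D(1/3,2/3)$. By the scaling argument of Appendix E, $c_\theta$ tends to the value of the limiting program.

Given a feasible point of that program, put $y_r=\frac D{C-U}\sum_{i>U}x_{i,r}$. Sets $I$ of every required size exist, and averaging the constraints over $I$ shows that $y$ is feasible in (15). So the limiting value is at least $\mathcal H(\kappa)(C-U)\Delta/D$. Meanwhile $c_0\to(C-U)\Delta/D$, which gives the supremum.

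*Part 2.* If $h=U$ or $C=U+1$, take $x_{i,U}=1/D(\mu_i,\mu_U)$ and all other variables zero. This point is feasible and has cost $c_0$.

Suppose instead that $h<U$ and $C\ge U+2$, and that some feasible $x$ has cost $c_0$. Then $\sum_rx_{i,r}=1/D(\mu_i,\mu_U)$ for every $i$. Each $r<U$ is omitted by some $J$ containing $U$, and the constraints for that $J$ force $x_{i,r}=0$. Now take a set $J$ that contains $U-1$ but not $U$, with $k=U-1$ and $|I|=2$. Its constraint is violated, a contradiction.

*Part 3.* For $h=1$ the program separates over $k$. Put $r=U-k+1$ and $B=C-U$. If $r>B$, there is no constraint on the variables $x_{i,k}$. Otherwise put $z_i=x_{i,k}D(\mu_i,\mu_k)$, and let $t(u)$ be the number of $i$ with $z_i>u$. The constraints say that the $r$ smallest $z_i$ sum to at least 1, that is,
$$\int_0^\infty(t(u)-B+r)^+\,du\ge1.$$
The cost of these variables is at least
$$\int_0^\infty S_r(t(u))\,du\ \ge\ \min_{1\le s\le r}\frac{S_r(B-r+s)}s\int_0^\infty(t(u)-B+r)^+\,du.$$
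For a minimizing $s$, equality is attained by setting $z_i=1/s$ on the $B-r+s$ cheapest channels and $z_i=0$ elsewhere. Summing over $r$ gives (7). □
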